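\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\T}{{\cal T}}
\newcommand{\Mb}{\bar M}

\title{Tracking via a one-bit channel:\\ a short proof of corrected error estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit Dokuchaev's tracking theorem for an adaptive delta modulator with adaptation factor $a\in(1,2]$ and minimal slope $\Mb\ge 2D$, where $D$ bounds the rate of change of the input. The theorem is false as printed. We derive a corrected version from one identity for the error, and give a counterexample for each correction. The stated steady-state error bounds persist once they are reached, with minimal slope, at a change of the transmitted symbol. The return of the slope to $\Mb$ is guaranteed if and only if $(2-a)\Mb\ge 3D$. For all $a<2$, the error bounds eventually hold with $\max(\Mb,3D/(2-a))$ in place of $\Mb$.
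\end{abstract}

\section{Introduction}
We consider causal tracking of a continuous time signal by a receiver that gets one bit per sample over a noiseless channel. No model of the signal is available, apart from bounds on its growth and on its variation between samples.

State estimation under bit-rate constraints was studied in \cite{WB,NE}. For one bit per sample, a classical method is Jayant's adaptive delta modulation \cite{Ja}. Even for constant inputs, this method can enter 4-cycles of large amplitude; see \cite{DDA}, where a forgetting factor is studied as a remedy. In \cite{D}, Dokuchaev added a second bit of memory and a minimal slope, and stated worst-case tracking estimates for time varying inputs. We know of no later proof or correction of these estimates.

The proof in \cite{D} divides the transmitted sequence into runs of equal symbols and shows that, after the first change of symbol, a run has length at most three. It then locates the input in a list of intervals, separately for each length. Two more case analyses treat the slopes and the steady state. We keep from \cite{D} the division into runs, the bound of three, and the geometric sum argument for the first run, and we prove all that we use. The simplification is to follow one number, the absolute error, through the usual one-step recursion of a delta modulator. A single table then gives the length of a run, the errors along it, and the slope at its end.

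The table also shows that a run of length three does not reduce the slope. Such runs can repeat forever, and hence \emph{Theorem 1 of \cite{D} cannot be proved as printed}. We prove a corrected theorem for the same algorithm. Its assertions on the recovery of the slope and on the steady state have the original error constants and a shorter recovery time. They cover exactly those parameters $\Mb\ge2D$, $a\in(1,2]$ for which the respective conclusions are true. For the parameters where recovery fails, we give a substitute estimate.

\section{Problem statement and the result}
A real signal $x(t)$, $t\ge0$, is sampled at the times $t_k=k\delta$, where $\delta>0$. The encoder and the decoder share numbers $y_0$, $M_0>0$, $\Mb>0$, and $a\in(1,2]$. The algorithm of \cite{D} is as follows.
\begin{enumerate}
\item With $h_{-1}=1$, the symbol sent at time $t_k$, $k\ge 0$, is
\begin{equation}\label{h}
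h_k=\begin{cases}
\operatorname{sign}(x(t_k)-y_k), & x(t_k)\ne y_k,\\
-h_{k-1}, & x(t_k)=y_k.
\end{cases}
\end{equation}
We call the elements of $\T=\{k\ge1:\ h_k\ne h_{k-1}\}$ \emph{switches}, and set $\tau=\inf\T$.
\item For $k\ge1$, both sides compute $y_k=y_{k-1}+h_{k-1}M_{k-1}\delta$ and the slope
\begin{equation}\label{M}
M_k=\begin{cases}
aM_{k-1}, & k\notin\T,\ k-1\notin\T,\\
M_{k-1}, & k\notin\T,\ k-1\in\T,\\
\max(M_{k-1}/a,\Mb), & k\in\T.
\end{cases}
\end{equation}
\item The decoder outputs
\begin{equation}\label{y}
y(t)=y_k+h_kM_k(t-t_k),\qquad t\in[t_k,t_{k+1}].
\end{equation}
\end{enumerate}

Let $C,c,D>0$. We use the growth condition
\begin{equation}\label{G}
|x(t_m)-x(0)|\le C(1+m^c\delta^c),\qquad m\ge1,
\end{equation}
and, for specified values of $k$, the regularity condition
\begin{equation}\label{D}
\sup_{t\in[t_k,t_{k+1}]}|x(t)-x(t_k)|\le D\delta.
\end{equation}

\begin{remark}\label{R}
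The growth assumption in \cite{D} is $|x(t+u)|\le C_0(|x(t)|+u^c)$ for $t,u>0$. Taking $t=\delta$ gives (\ref{G}) with $C=|x(0)|+(1+C_0)|x(\delta)|+C_0$. Thus all signals admitted there are covered.
\end{remark}

\begin{theorem}\label{Th}
\begin{itemize}
\item[(i)] If (\ref{G}) holds, then $\tau$ is finite, and
\begin{equation}\label{tau}
\tau\le\min\Big\{m\ge1:\ M_0\delta\sum_{k=0}^{m-1}a^k\ge|y_0-x(0)|+C(1+m^c\delta^c)\Big\}.
\end{equation}
\item[(ii)] Let $\Mb\ge2D$, $\tau<\infty$, and $\theta=2\lceil\log_a(M_\tau/\Mb)\rceil$. Let (\ref{D}) hold for $\tau-1\le k<\tau+\theta$. Then some integer $\eta\in[\tau,\tau+\theta]$ satisfies the second of the relations
\begin{equation}\label{eta}
M_\eta=\Mb,\qquad |x(t_\eta)-y(t_\eta)|\le(a\Mb+D)\delta.
\end{equation}
If $(2-a)\Mb\ge3D$, then some switch $\eta\in[\tau,\tau+\theta]$ satisfies both.
\item[(iii)] Let $\Mb\ge2D$, let both relations (\ref{eta}) hold for an integer $\eta\ge0$, and let (\ref{D}) hold for $k\ge\eta$. Suppose that $\eta\in\T$ or $\Mb\ge3D$. Then, for every $k\ge\eta$, we have $M_k\in\{\Mb,a\Mb\}$, with $M_k=\Mb$ if $k\in\T$, and
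\begin{equation}\label{err}
\begin{split}
|x(t_k)-y(t_k)|&\le(a\Mb+D)\delta,\\
\sup_{t\in[t_k,t_{k+1}]}|x(t)-y(t)|&\le(a\Mb+2D)\delta.
\end{split}
\end{equation}
\item[(iv)] Let $\Mb\ge2D$, $\tau<\infty$, and let (\ref{D}) hold for $k\ge\tau-1$. Then (\ref{err}) holds for all $k\ge\tau+\theta$ with $\Mb$ replaced by $L$, where $L=\max(\Mb,3D/(2-a))$ if $a<2$, and $L=M_\tau$ if $a=2$.
\end{itemize}
\end{theorem}

The Appendix contains the proof.

Let us compare this with Theorem 1 of \cite{D}. Statement (iv) is new, and $\theta$ is smaller than the value $3\log_a(M_\tau/\Mb)+6$ given there. There are also four corrections, each forced by the example with the same number in Section \ref{Ex}.
\begin{enumerate}
\item The equality $M_\eta=\Mb$ in (ii) is asserted in \cite{D} for all $\Mb\ge2D$. It can fail whenever $(2-a)\Mb<3D$.
\item In (ii), condition (\ref{D}) must start at $k=\tau-1$ rather than at $k=\tau$.
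\item Statement (iii) is asserted in \cite{D} for every $\eta$ satisfying (\ref{eta}). For $\eta\notin\T$, it can fail whenever $\Mb<3D$.
\item In \cite{D}, the bound (\ref{tau}) allows $m=0$, has the sum running up to $a^m$, and uses the constant $C_0$ of Remark \ref{R} in place of $C$.
\end{enumerate}

\begin{remark}
The main gap in \cite{D} is the use of the inequality $M_{s'}\le\max(M_{s-1}/a,\Mb)$, for consecutive switches $s<s'$, to deduce geometric decay. The right-hand side equals $M_s$, so this inequality gives monotonicity only.
\end{remark}

\section{Illustrative examples}\label{Ex}
Here $\delta=1$ and $\Mb\ge2D$. All the inputs satisfy the growth assumption of \cite{D}.

\paragraph{Example 1: a 6-cycle.}
Let $(2-a)\Mb<3D$, and choose any $M>\Mb$ with $(2-a)M<3D$. Take the triangular wave
\[
x(t)=3D/2-Dt\quad(0\le t\le3),\qquad x(t+3)=-x(t).
\]
It satisfies (\ref{D}) for all $k$. For $y_0=(2-a)M/2$ and $M_0=aM$, the algorithm gives
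\[
\begin{array}{c|ccccc}
k&0&1&2&3&4\\ \hline
2x(t_k)&3D&D&-D&-3D&-D\\
2y_k&(2-a)M&(2+a)M&aM&-(2-a)M&-(2+a)M\\
h_k&1&-1&-1&-1&1\\
M_k&aM&M&M&aM&M
\end{array}
\]
The state at the switch $4$ is the mirror image of the state at the switch $1$, so the motion has period six. Hence $M_k\ge M>\Mb$ for all $k$, and no $\eta$ satisfies both relations (\ref{eta}).

The error at every switch is $((2+a)M-D)/2$. For instance, let $a=3/2$, $D=2$, $\Mb=4$, and $M=8$. The samples repeat the values $3,1,-1,-3,-1,1$, while $y_k$ repeats $2,14,6,-2,-14,-6$. The error equals $13$ infinitely often, although $a\Mb+D=8$.

If $a<2$, the error at the switches tends to $aL+D$ as $M\uparrow L=3D/(2-a)$. Thus the bound in (iv) at the sampling times is sharp for these parameters. If $a=2$, then $M$ can be arbitrarily large, and there is no eventual error bound independent of the initial data.

\paragraph{Example 2: a jump at the first switch.}
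Let $y_0=0$, $M_0=\Mb$, $x(t)=1$ for $t<1$, and $x(t)=-K<0$ for $t\ge1$. Then $\tau=1$, $M_\tau=\Mb$, and (\ref{D}) holds for $k\ge\tau$. The values $y_1,\dots,y_7$ are bounded independently of $K$. For large $K$, the inequality in (\ref{eta}) therefore fails throughout the window $1\le\eta\le7$ prescribed in \cite{D}.

\paragraph{Example 3: a start outside $\T$.}
Let $\Mb<3D$, $y_0=0$, $M_0=\Mb$, and $x(t)=a\Mb+D+Dt$. Then (\ref{eta}) holds for $\eta=0$. We have $h_0=h_1=1$ and $x(2)-y_2=3D-\Mb>0$. Hence $M_2=a^2\Mb\notin\{\Mb,a\Mb\}$.

\paragraph{Example 4: the first run.}
For large $M_0$, the bound on $\tau$ in \cite{D} equals $0$, whereas $\tau\ge1$. To see that the constant must change as well, take $x(t)=K\min(1+t,2)$ and $y_0=K-1$, where $K>0$. Then $C_0=2$, $c=1$, and $|y_0-x(0)|=1$ do not depend on $K$, but $\tau\to\infty$ as $K\to\infty$.

\section{Discussion and future developments}
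\begin{enumerate}
\item A small change of the algorithm restores (\ref{eta}) for all $\Mb\ge2D$ and $a\in(1,2]$, within the time stated in \cite{D}. For $k\notin\T$, keep $M_k=M_{k-1}$ whenever one of $k-1,\dots,k-4$ is a switch. Let (\ref{D}) hold from $k=\tau-1$ on. By (\ref{same}) and (\ref{switch}) below, a run that starts at a switch with slope $M$ can have more than $j$ symbols, where $1\le j\le5$, only if
\[
(a-j)M+(j+1)D>0.
\]
This is false for $j=5$, so every run replaces $M$ by $\max(M/a,\Mb)$. It is also false for $j=3$ and $M\ge a\Mb$, since the left-hand side is then at most $2D(a-1)(a-2)$. Hence (\ref{eta}) holds at a switch $\eta\le\tau+3\lceil\log_a(M_\tau/\Mb)\rceil+2$.
\item The input in Example 1 is synchronized with the modulator. We have not studied how long the slope of the original algorithm stays above $\Mb$ for random inputs.
\end{enumerate}

\section*{Appendix: Proof of Theorem \ref{Th}}
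Set
\[
e_k=|x(t_k)-y_k|/\delta=h_k(x(t_k)-y_k)/\delta.
\]
By (\ref{h}), a tie causes a switch, so $e_k>0$ if $k\ge1$ and $k\notin\T$.

We begin with (i). If $1\le m<\tau$, then $h_k=h_0$ and $M_k=a^kM_0$ for $k\le m$. Therefore
\[
0<e_m\delta=h_0(x(t_m)-y_0)-M_0\delta\sum_{k=0}^{m-1}a^k.
\]
By (\ref{G}), such an $m$ is not in the set in (\ref{tau}). That set is nonempty because $a>1$, and (i) follows.

\paragraph{One step.}
If (\ref{D}) holds for $k$, then (\ref{y}) gives, for $t=t_k+u\delta$ and $0\le u\le1$,
\begin{equation}\label{id}
h_k(x(t)-y(t))/\delta=e_k-uM_k+r,\qquad\text{where } |r|\le D.
\end{equation}
In particular, $|x(t)-y(t)|\le(\max(e_k,M_k)+D)\delta$. Taking $u=1$, we get
\begin{align}
0<e_{k+1}&\le e_k-M_k+D &&\text{if } k+1\notin\T,\label{same}\\
e_{k+1}&\le M_k+D\le aM_{k+1}+D &&\text{if } k+1\in\T.\label{switch}
\end{align}

\paragraph{One run.}
Let $\Mb\ge2D$. Call a switch $s$ \emph{good} if $e_s\le aM_s+D$. By (\ref{switch}), this is automatic if (\ref{D}) holds for $k=s-1$. Let $s$ be good, let $M=M_s\ge\Mb$, and let (\ref{D}) hold for $k\ge s$. As long as no further switch has occurred, (\ref{M}) and (\ref{same}) give
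\[
\begin{array}{c|cccc}
k&s&s+1&s+2&s+3\\ \hline
M_k&M&M&aM&\\
\text{bound on } e_k&aM+D&(a-1)M+2D&(a-2)M+3D&4D-2M
\end{array}
\]
The bounds decrease from left to right, and the last is not positive. So the next switch $s'$ satisfies $s'\le s+3$, and it is good. By (\ref{M}), $M_{s'}=\max(M/a,\Mb)$ if $s'\le s+2$, and $M_{s'}=M$ if $s'=s+3$. In both cases $M_{s'}\le M$. Induction over the runs, together with (\ref{id}), now shows that
\begin{equation}\label{all}
\text{(\ref{err}) holds for all $k\ge s$, with $M_s$ in place of $\Mb$.}
\end{equation}

\paragraph{Statements (ii) and (iv).}
The algorithm is causal, so in (ii) we may keep $x$ constant after $t_{\tau+\theta}$. Then, in both statements, (\ref{D}) holds for all $k\ge\tau-1$, and every switch is good. Consider the first $n=\theta/2$ runs starting from $\tau$.

If all of them have length at most two, they lead to a switch $\eta\le\tau+\theta$ with $M_\eta=\max(a^{-n}M_\tau,\Mb)=\Mb$. Since $\eta$ is good, both relations (\ref{eta}) hold.

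Otherwise, the first run of length three starts at a switch $s\le\tau+\theta-2$, and the table gives
\[
0<e_{s+2}\le3D-(2-a)M_s.
\]
This is impossible if $(2-a)\Mb\ge3D$. In any case it implies $e_{s+2}\le3D\le a\Mb+D$, so $\eta=s+2$ satisfies the second relation (\ref{eta}). This proves (ii).

For $a<2$, each of the two alternatives provides a switch no later than $\tau+\theta$ with slope at most $L$. For $a=2$, the switch $\tau$ has this property. Now (iv) follows from (\ref{all}).

\paragraph{Statement (iii).}
If $\eta\in\T$, then $\eta$ is good by (\ref{eta}). The slopes at later switches cannot increase or fall below $\Mb$, so they all equal $\Mb$. The table and (\ref{all}) give the remaining claims.

If $\eta\notin\T$ and $\Mb\ge3D$, then, as long as no switch has occurred, (\ref{M}) and (\ref{same}) give
\[
M_{\eta+1}=a\Mb,\qquad e_{\eta+1}\le(a-1)\Mb+2D,\qquad e_{\eta+2}\le3D-\Mb\le0.
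\]
So the next switch is $\eta+1$ or $\eta+2$; it is good and has slope $\Mb$. Before it, the claims follow from (\ref{eta}), the last display, and (\ref{id}). From it on, the previous case applies. $\Box$

\begin{thebibliography}{9}
\bibitem{WB} W.~S. Wong and R.~W. Brockett, ``Systems with finite communication bandwidth constraints. Part I: state estimation problems'', \emph{IEEE Trans. Automat. Contr.}, vol. 42 (9), pp. 1294--1299, 1997.
\bibitem{NE} G. Nair and R.~J. Evans, ``State estimation under bit-rate constraints'', in \emph{Proc. 37th IEEE Conf. Decision and Control}, 1998.
\bibitem{Ja} N.~S. Jayant, ``Adaptive delta modulation with a one-bit memory'', \emph{Bell System Technical Journal}, vol. 49 (3), pp. 321--342, 1970.
\bibitem{DDA} S.~H. Dandach, S. Dasgupta, and B.~D.~O. Anderson, ``Stability of adaptive delta modulators with forgetting factor and constant inputs'', \emph{Int. J. Adapt. Control Signal Process.}, vol. 25, pp. 723--739, 2011.
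\bibitem{D} N. Dokuchaev, ``Transmission of a continuous signal via one-bit capacity channel'', arXiv:1312.3507; accepted to \emph{IEEE Signal Processing Letters}. Our comparisons refer to the arXiv text revised January 29, 2014.
\end{thebibliography}

\end{document}
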